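# A recursive version of Chubanov's method for solving a homogeneous feasibility problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the system $Ax=0$, $x>0$, where $A$ is an integer matrix with $n$ columns and bit size $L$. Roos proved that his version of Chubanov's method solves it in $O(n^4L)$ arithmetic operations. We present a deterministic projection and rescaling method that needs $O(n^{35.9}(\log L)^c)$ operations on rationals of polynomial size, where $c$ is an absolute constant. For a small fixed $\varepsilon>0$ this is $O(n^{36})$ whenever $L\le 2^{n^\varepsilon}$. In the range $n^{34}\le L\le 2^{n^\varepsilon}$ it is asymptotically smaller than both the interior-point bound $\tilde O(n^\omega L)$ and the recent strongly polynomial bound $O(n^{50})$. The method is not strongly polynomial, and it gives no gain for small $L$. The scalings are chosen by a modification of OpenAI's recursive search.

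**Keywords:** linear homogeneous systems; projection and rescaling; arithmetic complexity

## 1. Introduction

Let $A$ be an integer $m\times n$ matrix of rank $m$ and of known bit size $L$. Our subject is the problem

$$\text{find } x\in\mathbf R^n\quad\text{subject to}\quad Ax=0,\ x>0. \tag{1}$$

Solving (1) means finding such an $x$ or concluding correctly that none exists.

Chubanov's method [5] alternates between a Basic Procedure, which looks for a cut $x_k\le\frac12$, and a rescaling of the corresponding column of $A$. Roos [15] sharpened the cuts and showed that the resulting method takes $O(n^4L)$ operations [15, Theorem 6.4]. Related methods are studied in [8,14]. The factor $L$ arises because each rescaling changes a column by a constant factor, whereas the scaling sought may be as large as $2^L$.

Two other bounds have to be taken into account. Interior-point methods need $\tilde O(n^\omega L)$ operations [6,17], where $\omega\ge2$ is the exponent of matrix multiplication and $\tilde O$ hides subpolynomial factors. Moreover, OpenAI [13] recently gave a strongly polynomial algorithm for linear programming. Li, Tang and Fang [12] estimate its cost as $O(n^{797})$ and reduce this to $O(n^{50})$. To our knowledge, the best published bound for (1) is therefore the minimum of $\tilde O(n^\omega L)$ and $O(n^{50})$.

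We show that (1) can be solved in

$$O\big(n^{35.9}(\log L)^c\big)$$

operations (Theorem 6.3). This improves Roos's bound for $L\ge n^{32}$, and both of the other bounds for $n^{34}\le L\le 2^{n^\varepsilon}$. In particular, $O(n^{36})$ operations suffice on every class of instances whose bit size is polynomial in $n$, whatever the degree.

The search for a scaling is built on that of [13], for which we follow the accounts of Fearnley [10] and Comin [7]. From it we take the accounts with their bids and thresholds, the lending of wealth to a recursive call, the medians, and the reweighting argument in the analysis. That search has roots in [4,16], and the reweighting is a form of boosting [11]. Averaging over thresholds is due to Comin [7]. Letting the number of bids vary with the depth is due to Li, Tang and Fang [12], who also limit the history that is stored. The search trees in [13], [7] and [12] have degree $60$, $38.5$ and $36$ in $n$. For parity games, Comin [7] derives total degree $40$, apart from a factor for the number of priorities, from a related algorithm of Hajiaghayi and Mittal. Our tree has degree below $31.85$, at the price of a high power of $\log L$.

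Our contributions are the following.

- A two-sided Basic Procedure moves the scaling towards one fixed target, so that a single search solves (1) (Section 3).
- Each trial scaling is found in polylogarithmically many passes over the accounts (Section 4).
- An account may replace its threshold whenever it lends, instead of at a depth fixed in advance. This allows a smaller tree (Sections 5 and 6).
- All accounts are opened afresh at a constant number of levels. They can then be handled exactly, at almost the cost of listing the coordinates on which they bid (Section 6).

Section 7 contains some comments. The numerical parameters are checked in the appendix.

## 2. Preliminaries

We write $\mathcal N_A$ and $\mathcal R_A$ for the null space and the row space of $A$, and $P_A$ and $Q_A$ for the orthogonal projections onto them. The all-one vector is $\mathbf 1$. Quotients, powers, logarithms and (lower) medians of vectors are taken entrywise. To *clip* a vector to a box is to replace it by the nearest point of the box. About $L$ we use only that $L\ge n\ge2$ and that all subdeterminants of $A$ are at most $2^L$ in absolute value.

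An operation is an addition, subtraction, multiplication, division or comparison. All work in the search that does not involve $A$ is charged at its bit cost.

Three standard results will be used.

- **(T1)** Let $M$ be an orthogonal projection matrix and $Y$ a box of diameter at most $\Delta$. Then $T$ steps of the fast projected gradient method, with rational momentum coefficients, give $y\in Y$ with $\|My\|^2\le\min_{y'\in Y}\|My'\|^2+4\Delta^2/T^2$. Each step takes $O(n^2)$ operations [2, Section 10.7].
- **(T2)** Let a convex function be $1$-Lipschitz in a Euclidean norm. Start the projected subgradient method, with step size $\lambda$, within distance $\Delta$ of a minimizer over a closed convex set. The average of $T$ iterates has value within $\Delta^2/(2\lambda T)+\lambda/2$ of the minimum [3, Section 3.1].
- **(T3)** In fixed dimension one can list the faces of a rational hyperplane arrangement [9] and count the integer points of a rational polytope [1] in polynomial time.

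We now define the target scaling. Put $K=L+\lceil\log_2 2n\rceil$. Let $\hat x$ minimize

$$2^{-K}\mathbf 1^{\mathrm T}x-\sum_i\ln x_i\quad\text{subject to}\quad x-\mathbf 1\in\mathcal N_A,\ x>0.$$

The minimizer exists, since $\mathbf 1$ is feasible and the level sets are compact. It satisfies

$$\hat x-\mathbf 1\in\mathcal N_A,\qquad \mathbf 1/\hat x-2^{-K}\mathbf 1\in\mathcal R_A. \tag{2}$$

**Lemma 2.1.** *For each $i$ one has $1/(2n)\le\hat x_i\le 2n2^K$. If (1) is feasible, then $\hat x_i\ge2$ for each $i$.*

*Proof.* The two vectors in (2) are orthogonal. Hence

$$\sum_i 1/\hat x_i+2^{-K}\sum_i\hat x_i=n(1+2^{-K})\le2n,$$

which gives the first statement.

If (1) is feasible, the cone $\{x\ge0:Ax=0\}$ has an extreme ray that is positive in coordinate $i$. By Cramer's rule this ray contains a nonzero integer vector $x$ with entries at most $2^L$. Now (2) gives

$$1/\hat x_i\le x^{\mathrm T}(\mathbf 1/\hat x)=2^{-K}\mathbf 1^{\mathrm T}x\le\tfrac12. \qquad ∎$$

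Let $h^*=\log_2\hat x$, and let $h$ be a nearest integer vector to $h^*$. These vectors occur only in the analysis. A scaling is described by an integer *exponent vector* $u$, through $D=\operatorname{diag}(2^u)$. We put

$$f(u)=\|u-h\|_\infty,\qquad f_0=\lceil\log_2n\rceil+8.$$

**Lemma 2.2.** *Given an integer vector $u\in[0,K]^n$ with $f(u)\le f_0$, one can solve (1) in $O(n^5+n\log L)$ operations.*

*Proof.* Compute $D$ by repeated squaring and put $H=2^{f_0+2}=O(n)$. Apply (T1) with $M=Q_{AD}$, $Y=[1/H,H]^n$ and $T=3nH^2$, and call the result $y$. If $P_{AD}y>0$, then $DP_{AD}y$ solves (1).

Conversely, suppose that (1) is feasible. By Lemma 2.1 we have $\hat x/2\le\hat x-\mathbf 1\le\hat x$, so $D^{-1}(\hat x-\mathbf 1)$ lies in $Y\cap\mathcal N_{AD}$. Hence $\|Q_{AD}y\|^2\le4nH^2/T^2<1/H^2$. It follows that $P_{AD}y=y-Q_{AD}y>0$. ∎

## 3. Two-sided basic procedure

The Two-sided Basic Procedure (TBP) searches for a cut in every coordinate. If it finds one, it halves the scale of that coordinate, as in [5,15]. Otherwise it doubles the scale. Treating the two subspaces with reciprocal scalings is also the starting point of [13].

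> **Algorithm 1:** $u'=\mathrm{TBP}(u)$, for an integer vector $u\in[0,K]^n$
>
> 1. Put $D=\operatorname{diag}(2^u)$ and $P=P_{AD}$.
> 2. For $k=1,\dots,n$:
>    - apply (T1) with $M=P$, $Y_k=\{y\in[0,4]^n:y_k=1\}$ and $T=100n$, obtaining $y$;
>    - if $\|Py\|^2\le1/(64n)$, put $u'_k=u_k-1$, and otherwise put $u'_k=u_k+1$.
> 3. Clip $u'$ to $[0,K]^n$.

**Lemma 3.1.** *The TBP takes $O(n^4+n\log L)$ operations, and*

$$\|u'-h^*\|_\infty\le\max\{\|u-h^*\|_\infty-1,\ \log_2 128n\}.$$

*Proof.* The operation count follows from (T1). By Lemma 2.1 each $h^*_k$ is within $\log_22n$ of $[0,K]$. So clipping cannot increase an error to more than $\log_2 2n$, and we may ignore step 3.

Put $\xi=D^{-1}\hat x$, $\zeta=\mathbf 1/\xi$ and $G=2^{\|u-h^*\|_\infty}$. Thus $G$ is the largest entry of $\xi$ and $\zeta$. The claim is clear if $G<64n$, so let $G\ge64n$. Since $0\le u_i\le K$ for each $i$, (2) implies

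$$\|Q_{AD}\xi\|\le\|D^{-1}\mathbf 1\|\le\sqrt n,\qquad \|P\zeta\|\le\|2^{-K}D\mathbf 1\|\le\sqrt n.$$

Suppose that $\zeta_k\ge G/4$. Then $\zeta/\zeta_k\in Y_k$, and (T1) gives

$$\|Py\|^2\le\frac{16n}{G^2}+\frac{64n}{(100n)^2}<\frac1{64n}.$$

So $u_k$ is decreased.

On the other hand, whenever $u_k$ is decreased we have the cut

$$\xi_k\le y^{\mathrm T}\xi=(Py)^{\mathrm T}\xi+y^{\mathrm T}Q_{AD}\xi\le G/8+4n<G/4.$$

So $u_k$ is increased if $\xi_k\ge G/4$.

Thus every coordinate with error at least $\log_2G-2$ moves one unit towards $h^*$. The other errors remain below $\log_2G-1$. ∎

Let $\chi=10^{-6}$. Let $R$ be the least power of two with $R\ge\max\{2K,2^{30}\}$, and let $\Lambda$ be the least power of two with $\Lambda\ge(\log_2R)/\chi$. Then $\Lambda\le R$, and $h$ lies in the box $X=[-R,R]^n$.

For an integer vector $u$, let $\mathrm{Improve}(u)$ be the result of clipping $u$ to $[0,K]^n$ and then applying the TBP $2\Lambda+1$ times. Since $\|h-h^*\|_\infty\le\frac12$, Lemma 3.1 yields

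$$f(\mathrm{Improve}(u))\le\max\{f(u)-2\Lambda,\ f_0\}. \tag{3}$$

## 4. Balanced exponent vectors

Repeating the TBP reaches the target in $O(L)$ calls. To make longer moves we keep a weighted collection of guesses about $h$.

A *bid* is a function $b(u)=\pm(a-u_i)$, with $1\le i\le n$ and $a$ an integer in $[-R,R]$. It is *true* if $a=h_i$. The set $S$ of true bids has $2n$ elements, and $f(u)=\max_{b\in S}b(u)$.

Fix $q\le7$. A *forecast* is a list $e=(b_0,b_1,\dots,b_q)$ of bids. An *account* consists of a forecast $e$, a *threshold* $\tau\in\{0,1,2,\dots\}\cup\{\infty\}$ and a *wealth* $w>0$. For finite $\tau$ we put

$$U_{e,\tau}(u)=\max\{\tau,b_1(u),\dots,b_q(u)\}.$$

The bid $b_0$ will be used only to set new thresholds. The *gain* at $u$ in the direction $g\in\{-1,1\}^n$ is

$$\gamma(e,\tau)=\frac{U_{e,\tau}(u)-U_{e,\tau}(u+\Lambda g)}{\Lambda}\in[-1,1],\qquad \gamma(e,\infty)=0.$$

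The *direction from $u$ to $u'$* has $g_i=1$ if $u'_i\ge u_i$, and $g_i=-1$ otherwise.

**Lemma 4.1.** *Let $b_1,\dots,b_q$ be true, let $\tau$ be finite, and let $g$ be the direction from $u$ to $u'$.*

(i) *If $f(u')+\Lambda\le\tau$, then $\gamma(e,\tau)\ge0$.*

(ii) *If $f(u')+\Lambda>\tau$ and $b_k(u)\ge f(u')+2\Lambda$ for some $k\ge1$, then $\gamma(e,\tau)=1$.*

*Proof.* A true bid with $b(u)>f(u')$ has $b(u)>b(u')$, and hence $b(u+\Lambda g)=b(u)-\Lambda$. Every other true bid has $b(u+\Lambda g)\le f(u')+\Lambda$. Therefore

$$U_{e,\tau}(u+\Lambda g)\le\max\{\tau,\ f(u')+\Lambda,\ U_{e,\tau}(u)-\Lambda\}.$$

Both statements follow. ∎

Consider finitely many accounts with total wealth $W$. An integer vector $u\in X$ is *balanced* if $\sum w\,\gamma(e,\tau)\le\chi W$ for every direction $g$.

To find such a vector we use the convex function

$$\Phi=\frac1W\sum w\,U_{e,\tau},$$

where the sum is over the accounts with finite threshold. Let $\omega_i$ be the fraction of $W$ held by those of these accounts in which one of $b_1,\dots,b_q$ involves coordinate $i$. Then $\sum_i\omega_i\le q$.

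**Lemma 4.2.** *Given the numbers $\omega_i$, a balanced vector can be found with $O(\log^3R)$ evaluations of $\Phi$ or of a subgradient of $\Phi$.*

*Proof.* Coordinates with $\omega_i=0$ do not affect $\Phi$ and are left fixed. By the Cauchy–Schwarz inequality, $\Phi$ is $1$-Lipschitz in the norm $(\sum_i\omega_iu_i^2)^{1/2}$. It is also $1$-Lipschitz in the maximum norm. Put $\beta=\chi/\log_2R$ and

$$X(u,\rho)=\{v\in X:\|v-u\|_\infty\le\rho\}.$$

Let $u\in X$ and $\rho\ge\Lambda$ be integral. Apply (T2) on $X(u,\rho)$ in the weighted norm, starting at $u$, with $\Delta=\rho\sqrt q$, $\lambda=\beta\rho/2$ and $T=4q/\beta^2$. Projection onto a box in this norm is clipping. The error is at most $\beta\rho/2$. Rounding to an integer vector adds at most $\frac12\le\beta\rho/2$. So we obtain an integer vector that minimizes $\Phi$ on $X(u,\rho)$ up to $\beta\rho$. We call this a *$\rho$-move*.

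Say that $u$ is *$(\rho,\epsilon)$-stable* if $\Phi\ge\Phi(u)-\epsilon\rho$ on $X(u,\rho)$. An $R$-move from $0$ gives an $(R,\beta)$-stable vector.

From a $(2\rho,\epsilon)$-stable vector, make two consecutive $\rho$-moves. Together they decrease $\Phi$ by at most $2\epsilon\rho$, so one of them decreases it by at most $\epsilon\rho$. The starting point of that move is $(\rho,\epsilon+\beta)$-stable.

After $\log_2(R/\Lambda)$ such halvings we have a $(\Lambda,\chi)$-stable vector $u$. Clipping to $X$ does not increase any $U_{e,\tau}$, because $\tau\ge0$. Hence $\Phi(u+\Lambda g)\ge\Phi(u)-\chi\Lambda$ for all $g$, which means that $u$ is balanced. ∎

## 5. Recursive main algorithm

The levels of the recursion are divided into four consecutive *stages*, with stage 1 at the top. Their parameters are listed in Table 1. We put

$$Z=1+3\delta,\qquad \alpha=2/Z,\qquad\theta=4/Z.$$

**Table 1.** Parameters. The last three columns are needed only in the analysis.

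| stage | $q$ | $\delta$ | $\alpha$ | $\eta$ | $r$ | $\sigma$ | $s$ | $\mu$ | $\Psi$ |
|---|---|---|---|---|---|---|---|---|---|
| 1 | 7 | 1/9 | 3/2 | 0.04 | 270000 | 0.9 | 9 | 0.0041 | 393 |
| 2 | 5 | 1/6 | 4/3 | 0.1 | 18200 | 0.06 | 3 | 0.0146 | 76 |
| 3 | 4 | 1/5 | 5/4 | 0.1 | 10200 | 0.025 | 2 | 0.0131 | 24 |
| 4 | 3 | 1/4 | 8/7 | 0.1 | 7000 | 0.015 | 1 | 0.0106 | 9 |

The number of levels in a stage is the least integer $k$ with $\alpha^k>(2n)^\sigma$. Let $J$ be the total number of levels, and let $Z_j$ be the value of $Z$ at level $j$. The shares $\sigma$ add up to $1$, so

$$2^J>2nZ_1\cdots Z_J. \tag{4}$$

A stage with $k$ levels is cut into at most $c_1$ *blocks*, each of at most $\lceil k/c_1\rceil$ consecutive levels. The absolute constant $c_1$ is fixed in Section 6. A call at the top level of a block is called a *head*.

Each call receives a *history* $u^1,\dots,u^j$ and a collection of accounts. If $j=J$ the call is a *leaf*. Otherwise it is at level $j+1$ and uses the parameters of that level.

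> **Algorithm 2:** $\mathrm{Search}(u^1,\dots,u^j;\ \text{accounts})$
>
> 1. If $j=J$, return $\mathrm{Improve}(\operatorname{median}(u^1,\dots,u^J))$ and leave the accounts unchanged.
> 2. If the call is a head, set the received accounts aside, to be returned unchanged. Open one account of wealth $1$ for each forecast and each $\tau\in\{0,\dots,3R,\infty\}$. With $E$ the number of these accounts, put $N=r\lceil\log_2E\rceil$. If the call is not a head, put $N=r$.
> 3. For the rounds $\ell=1,\dots,N$:
>    - Find a balanced vector $u_\ell$ for the current accounts.
>    - For each account $(e,\tau,w)$ form two subaccounts, $(e,\tau,\chi w)$ and $(e,\tau_\ell(e),\chi w)$, where $\tau_\ell(e)=\max\{0,b_0(u_\ell)-\Lambda\}$.
>    - Put $u'_\ell=\mathrm{Search}(u^1,\dots,u^j,u_\ell;\ \text{subaccounts})$.
>    - Let $\gamma_\ell$ be the gain at $u_\ell$ in the direction from $u_\ell$ to $u'_\ell$. Replace each wealth $w$ by $(1-3\chi)(1+\eta\gamma_\ell(e,\tau))w$ plus the final wealth of its two subaccounts.
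> 4. Return $\operatorname{median}(u'_1,\dots,u'_N)$.

The Recursive Main Algorithm (RMA) calls Search with an empty history and no accounts, and then applies Lemma 2.2 to the result. Every returned vector is integral and lies in $[0,K]^n$. The accounts are not stored individually; their representation is described in Lemma 6.2.

**Lemma 5.1.** *No round increases the total wealth of the accounts of a call.*

*Proof.* Let the total be $W$ at the start of a round. By induction from the leaves, the subaccounts return at most $2\chi W$. Since $u_\ell$ is balanced, the new total is at most $(1-3\chi)(1+\chi)W+2\chi W\le W$. ∎

## 6. Complexity analysis

We first show that the search reaches the target. For each stage define

$$\varphi(z)=\ln(1+\eta)-(1-z)^q\ln\frac{1+\eta}{1-\eta},\qquad C=\theta^q\Big(\theta+\frac1{s\delta}\Big),\qquad \nu=\frac\mu2-4\chi(1+s).$$

The function $\varphi$ is increasing and concave on $[0,1]$. The appendix verifies that

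$$\varphi(\delta)\ge\mu,\qquad \varphi(0)+\Psi/C\ge\mu,\qquad r\nu\ge\Psi+14(1+s). \tag{5}$$

Fix a completed run. For a call $v$ that is not a leaf, define

$$F_v(e,\tau)=\prod_{\ell=1}^N\Big[(1-3\chi)(1+\eta\gamma_\ell(e,\tau))+\chi F_\ell(e,\tau)+\chi F_\ell(e,\tau_\ell(e))\Big].$$

Here $F_\ell$ is the function of the call made in round $\ell$, except that $F_\ell=1$ if that call is a leaf or a head. The rounds of $v$ multiply the wealth of an account with forecast $e$ and threshold $\tau$ by exactly $F_v(e,\tau)$.

Put $\Gamma_v=\max\{0,\ln F_v-14\}$, and define $\Gamma_\ell$ likewise. The first term in the square brackets is at most $1.1<\chi\exp(14)$. Since also $\ln(1-3\chi)\ge-4\chi$, we obtain

$$\ln F_v(e,\tau)\ge\sum_{\ell=1}^N\Big(-4\chi+\ln(1+\eta\gamma_\ell(e,\tau))+\max\{\Gamma_\ell(e,\tau),\Gamma_\ell(e,\tau_\ell(e))\}\Big). \tag{6}$$

Let $p$ be a probability distribution on $S$, and let $t\ge f_0+\Lambda$ be an integer. The pair $(p,t)$ is *admissible* for a call with history $u^1,\dots,u^j$ if

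$$p(b)\ge\frac{4^{|\{i\,:\,b(u^i)>t+\Lambda\}|}}{2nZ_1\cdots Z_j}\qquad\text{for all }b\in S. \tag{7}$$

A call that returns $u'$ *fails at $t$* if $f(u')+\Lambda>t$. Finally, for a function $G(e,\tau)$ and a bid $\bar b\in S$, we write

$$\langle G\rangle_{p,\bar b,t}=\mathbf E\,G((\bar b,b_1,\dots,b_q),t)+s\,\mathbf E\,G((b_0,b_1,\dots,b_q),\infty),$$

where $b_0,\dots,b_q$ are drawn independently from $p$.

**Lemma 6.1.** *Suppose that $(p,t)$ is admissible for a call $v$ and that $v$ fails at $t$. Then $v$ is neither a leaf nor a head, and $\langle\Gamma_v\rangle_{p,\bar b,t}\ge\Psi$ for every $\bar b\in S$.*

*Proof.* We use induction from the leaves upwards.

Suppose that $v$ is a leaf. Its result has error larger than $t-\Lambda\ge f_0$. By (3), the median of its history has error larger than $t+\Lambda$. Hence some $b\in S$ exceeds $t+\Lambda$ at $J/2$ or more vectors of the history. Then (7) and (4) give $p(b)>1$, which is impossible.

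So $v$ is not a leaf. Write $e=(b_0,\dots,b_q)$ and $\bar e=(\bar b,b_1,\dots,b_q)$, with the $b_k$ drawn from $p$, and put

$$\begin{aligned}
O_\ell&=\mathbf E\ln(1+\eta\gamma_\ell(\bar e,t)),\\
V_\ell&=\mathbf E\,\Gamma_\ell(\bar e,t),\\
Y_\ell&=\mathbf E\max\{\Gamma_\ell(e,\infty),\Gamma_\ell(e,\tau_\ell(e))\}.
\end{aligned}$$

Then $V_\ell,Y_\ell\ge0$, and (6) gives

$$\langle\ln F_v\rangle_{p,\bar b,t}\ge-4\chi(1+s)N+\sum_{\ell=1}^N(O_\ell+V_\ell+sY_\ell). \tag{8}$$

Call a round *bad* if its recursive call fails at $t$. Some true bid exceeds $t-\Lambda$ at the median returned by $v$. It therefore does so at $N/2$ or more of the vectors $u'_\ell$, so at least half of the rounds are bad. In the other rounds $O_\ell\ge0$, by Lemma 4.1(i). We claim that every bad round satisfies

$$O_\ell+V_\ell+sY_\ell\ge\mu. \tag{9}$$

Fix a bad round. Let $z$ be the probability under $p$ that $b(u_\ell)\ge f(u'_\ell)+2\Lambda$. By Lemma 4.1(ii) the gain $\gamma_\ell(\bar e,t)$ equals $1$ with probability at least $1-(1-z)^q$. It is never less than $-1$. Hence $O_\ell\ge\varphi(z)$, and (5) gives (9) if $z\ge\delta$.

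Now let $z<\delta$. Order $S$ by nonincreasing value at $u_\ell$. In this order, give the bids consecutive half-open intervals $I_b\subseteq[0,1)$ of lengths $p(b)$. Let $b^\rho$ be the bid whose interval contains $\rho$. Define

$$p'(b)=\frac{p(b)+3\,|I_b\cap[0,\delta)|}{Z},\qquad t_\rho=\max\{t,\ b^\rho(u_\ell)-\Lambda\}.$$

Then $p'$ is a probability distribution and $p/Z\le p'\le\theta p$.

Take $\rho\in[z,\delta)$. A bid with $b(u_\ell)>t_\rho+\Lambda$ precedes $b^\rho$, so it has $p'(b)=4p(b)/Z$. Since also $t_\rho\ge t$, the pair $(p',t_\rho)$ is admissible for the recursive call. That call fails at $t_\rho$, because it fails at $t$ and $b^\rho(u_\ell)<f(u'_\ell)+2\Lambda$.

By induction the recursive call is neither a leaf nor a head, so it belongs to the same block as $v$. Using the freedom in the choice of the fixed bid, the induction hypothesis gives

$$\langle\Gamma_\ell\rangle_{p',\bar b,t}\ge\Psi\ \text{ if }t_\rho=t,\qquad \langle\Gamma_\ell\rangle_{p',b^\rho,t_\rho}\ge\Psi\ \text{ if }t_\rho>t.$$

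In the second case $t_\rho=\tau_\ell(e)$ for every forecast with $b_0=b^\rho$.

We integrate these inequalities over $\rho\in[z,\delta)$, using $\Gamma_\ell\ge0$ and $p'\le\theta p$. There are three kinds of terms.

- The terms with threshold $t$ contribute at most $\delta\theta^qV_\ell$.
- The terms with threshold $t_\rho>t$ contribute at most $\theta^qY_\ell$, since $b^\rho$ has distribution $p$ when $\rho$ is uniform on $[0,1)$.
- The terms with threshold $\infty$ contribute at most $\delta s\theta^{q+1}Y_\ell$.

Therefore

$$(\delta-z)\Psi\le\delta\theta^qV_\ell+(\theta^q+\delta s\theta^{q+1})Y_\ell\le\delta C(V_\ell+sY_\ell).$$

So the left-hand side of (9) is at least $\varphi(z)+(1-z/\delta)\Psi/C$. This function is concave in $z$, and by (5) it is at least $\mu$ at $z=0$ and at $z=\delta$. This proves (9).

From (8) and (9) we get

$$\langle\ln F_v\rangle_{p,\bar b,t}\ge N\nu. \tag{10}$$

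Suppose that $v$ is a head. Since it fails at $t$, we have $t<2R+\Lambda\le3R$. So every account that occurs in (10) was opened by $v$ with wealth $1$. By Lemma 5.1 its final wealth is at most $E$. Hence the left-hand side of (10) is at most $(1+s)\ln E$. But (5) gives $N\nu\ge14(1+s)\log_2E$, a contradiction.

So $v$ is not a head, and $N=r$. By (10) and (5),

$$\langle\Gamma_v\rangle_{p,\bar b,t}\ge r\nu-14(1+s)\ge\Psi. \qquad ∎$$

The initial call is a head. The uniform distribution together with $t=f_0+\Lambda$ is admissible for it. By Lemma 6.1 it does not fail at $t$, so its result $u$ satisfies

$$f(u)\le f_0. \tag{11}$$

We turn to the cost of a round. Here the blocks are essential, because the wealth of an account depends only on the rounds of its own block since the latest head of that block.

**Lemma 6.2.** *Let $B$ be the number of rounds performed by a head and its descendants in the same block. Apart from its recursive call, each of these rounds can be carried out in $O(n^{q+1}(B\log R)^{c_0})$ bit operations, where $c_0$ is an absolute constant.*

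*Proof.* We store only the vectors $u_\ell$ and $u'_\ell$ of these rounds. If the block has $k$ levels, then $2^k\le B$.

The *type* of an account records the coordinates and signs of its bids, whether its initial threshold was finite, and which of the two subaccounts was taken at each level. There are $O(n^{q+1}B)$ types. The accounts of one type correspond to the integer points $(a_0,\dots,a_q,\tau_0)$ of a box of dimension at most $9$. Here the $a_i$ are the values in the bids, and $\tau_0$ is the initial threshold, omitted if it is infinite.

Each threshold equals $\tau_0$, or $\infty$, or $\max\{0,b_0(u)-\Lambda\}$ for a stored vector $u$. For a finite threshold, $U_{e,\tau}(u_\ell)$ is thus the maximum of at most $q+2$ integer affine forms in this point. The value $U_{e,\tau}(u_\ell+\Lambda g)$ is the maximum of the same forms, each shifted by a known constant in $\{0,\pm\Lambda\}$. So the gain is determined by comparing the pairwise differences of the forms with the integers in $[-2\Lambda,2\Lambda]$.

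The wealth of an account is determined by the earlier gains of the accounts that descend from the same initial account. There are at most $2^kB\le B^2$ such gains. For each type, the wealth is therefore constant on the integer points of each face of an arrangement of $O(B^2\Lambda)$ hyperplanes. We list the faces by (T3) and find the wealth on each face by repeating the updates of step 3. All wealths are at most $E$, and they have a common denominator of $O(B\log\Lambda)$ bits.

To evaluate $\Phi$ or a subgradient at a given vector, we add the $O(1)$ hyperplanes that compare the forms at that vector. Then $W$, the $\omega_i$, a subgradient and the value of $\Phi$ are obtained by summing over types and faces. For each face we need the number of its integer points and the sums of their coordinates. Such a sum reduces to a count in one more dimension, so (T3) applies. Each type contributes to at most $q$ entries of a subgradient.

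Lemma 4.2 needs $O(\log^3R)$ evaluations. Within a move, coordinate $i$ of an iterate changes by $\lambda/\omega_i$ times a subgradient entry, or is clipped to an integer. So all iterates have entries of $(B\log R)^{O(1)}$ bits. Since $\Lambda$ and $\log n$ are $O(\log R)$, the lemma follows. ∎

It remains to count the rounds. In the four stages, $\ln r/\ln\alpha$ is less than $30.85$, $34.1$, $41.4$ and $66.4$, respectively. A stage with $k$ levels has $r^k=O(n^{\sigma\ln r/\ln\alpha})$. Each path of the recursion contains at most $4c_1$ heads, and each head multiplies the count by a further factor $O(\log R)$. So the number of rounds in a stage is $n^{\kappa}(\log R)^{O(1)}$, with $\kappa$ as in Table 2.

**Table 2.** Upper bounds for the exponents of $n$.

| stage | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| $\sigma\ln r/\ln\alpha$ | 27.765 | 2.046 | 1.035 | 0.996 |
| cumulative sum $\kappa$ | 27.765 | 29.811 | 30.846 | 31.842 |
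| $\kappa+q+1$ | 35.765 | 35.811 | 35.846 | 35.842 |

Every block has $B=O(n^{28/c_1}\log R)$. We choose $c_1=\lceil560c_0\rceil$. By Lemma 6.2 a round then costs $n^{q+1.05}(\log R)^{O(1)}$, and all rounds together cost $n^{35.9}(\log R)^{O(1)}$.

There are $n^{31.842}(\log R)^{O(1)}$ leaves. Each of them calls the TBP $O(\log R)$ times, so by Lemma 3.1 they cost $n^{35.842}(\log R)^{O(1)}$ in total. By (11), Lemma 2.2 completes the solution.

All scalings have exponents in $[0,K]$, so the projection matrices have polynomial size. Each application of (T1) makes polynomially many steps with one such matrix, so its iterates have polynomial size as well. Since $\log R=O(\log L)$, we have proved the following.

**Theorem 6.3.** *There is an absolute constant $c>0$ such that the RMA solves (1), for every integer matrix $A$ of full row rank with $n$ columns and bit size $L$, in*

$$O\big(n^{35.9}(\log L)^c\big)$$

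*operations. The algorithm is deterministic, and all numbers have size polynomial in $n$ and $L$. If $\log_2L\le n^{1/(10c)}$, the number of operations is $O(n^{36})$.*

## 7. Conclusion

The linear dependence on $L$ in Chubanov's method can be replaced by a polylogarithmic one, with a degree in $n$ well below that of the published strongly polynomial algorithms. The result is theoretical. Its constants are very large, and we have made no computational experiments. For small $L$ the interior-point bounds remain better, and for sufficiently large $L$ the bound of [12] remains better.

Two questions seem worth pursuing. The exponent $c$ is large because every head starts without information about $h$. If that information could be passed between heads cheaply, the search might also improve the strongly polynomial bound. Secondly, most of the degree in $n$ comes from the factor $\theta^{q+1}$ in Lemma 6.1, which is there because each forecast earns its wealth separately. We do not know how to let forecasts with common bids share their gains.

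## References

[1] A.I. Barvinok, *A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed*, Math. Oper. Res. 19 (1994), pp. 769–779.

[2] A. Beck, *First-Order Methods in Optimization*, SIAM, Philadelphia, 2017.

[3] S. Bubeck, *Convex optimization: algorithms and complexity*, Found. Trends Mach. Learn. 8 (2015), pp. 231–357.

[4] X. Chen, Y. Li, and M. Yannakakis, *Computing a fixed point of contraction maps in polynomial queries*, Proc. STOC 2024.

[5] S. Chubanov, *A polynomial projection algorithm for linear feasibility problems*, Math. Program. 153 (2015), pp. 687–713.

[6] M.B. Cohen, Y.T. Lee, and Z. Song, *Solving linear programs in the current matrix multiplication time*, J. ACM 68 (2021), article 3.

[7] C. Comin, *Explicit strongly polynomial bounds for mean-payoff and parity games*, arXiv:2612.09645, 2026.

[8] D. Dadush, L.A. Végh, and G. Zambelli, *Rescaling algorithms for conic feasibility*, Math. Oper. Res. 45 (2020), pp. 732–754.

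[9] H. Edelsbrunner, *Algorithms in Combinatorial Geometry*, Springer, Berlin, 1987.

[10] J. Fearnley, *How OpenAI solved the $L_\infty$-norm contraction problem in polynomial time*, arXiv:2612.02217, 2026.

[11] Y. Freund, *Boosting a weak learning algorithm by majority*, Inform. and Comput. 121 (1995), pp. 256–285.

[12] Y. Li, J. Tang, and C. Fang, *Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations*, arXiv:2612.15390, 2026.

[13] OpenAI, *Strongly polynomial linear programming*, preprint, 2026.

[14] J. Peña and N. Soheili, *Solving conic systems via projection and rescaling*, Math. Program. 166 (2017), pp. 87–111.

[15] K. Roos, *An improved version of Chubanov's method for solving a homogeneous feasibility problem*, Optim. Methods Softw. 33 (2018), pp. 26–44.

[16] A. Soleymani and G. Farina, *A quasipolynomial algorithm for $\ell_\infty$ contractions*, arXiv:2610.30122, 2026.

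[17] *Solving linear programs in truly matrix multiplication time*, arXiv:2612.24403, 2026.

## Appendix. Verification of the inequalities (5)

To seven decimals,

$$\ln1.04=0.0392207,\quad -\ln0.96=0.0408220,\quad \ln1.1=0.0953102,\quad -\ln0.9=0.1053605.$$

Since $\varphi(0)=\ln(1-\eta)$, the second inequality in (5) says that $\Psi\ge C(\mu-\ln(1-\eta))$. Substituting the values of Table 1 gives the following.

| stage | $(1-\delta)^q$ | $\varphi(\delta)$ | $C$ | $C(\mu-\ln(1-\eta))$ | $\nu$ | $r\nu$ | $\Psi+14(1+s)$ |
|---|---|---|---|---|---|---|---|
| 1 | $<0.43847$ | $>0.00412$ | $8748$ | $<392.99$ | $0.002010$ | $>542$ | 533 |
| 2 | $<0.40188$ | $>0.01466$ | $<629.3$ | $<75.5$ | $0.007284$ | $>132.5$ | 132 |
| 3 | $0.4096$ | $>0.01311$ | $<195.4$ | $<23.2$ | $0.006538$ | $>66.6$ | 66 |
| 4 | $0.421875$ | $>0.01065$ | $<75.1$ | $<8.8$ | $0.005292$ | $>37.04$ | 37 |

All three inequalities hold in every stage. The values of $\ln r/\ln\alpha$ used for Table 2 are $30.844$, $34.097$, $41.364$ and $66.304$, to three decimals.
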